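\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bR}{\mathbf{R}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\diverg}{div}

\title{A Region-Dependent Bendixson Criterion for\\ Time-Periodic Interconnections in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an interconnection satisfies a local and a non-local small gain condition, its global stability is decided in a compact gap between the two regions. For autonomous planar systems, it is known to suffice that the divergence has one sign in the gap and that the gap contains no equilibrium. This work treats time-periodic systems of arbitrary dimension. Suppose that the Jacobian is H\"older continuous, and that two-dimensional areas are contracted throughout the gap or expanded throughout it. Then the origin is globally asymptotically stable if and only if the gap contains no periodic solution whose period is a multiple of that of the system. The main step shows that, under area contraction, every ergodic measure on the boundary of the immediate basin of attraction is periodic. Examples show that no bound on the period is possible, that areas cannot be replaced by volumes, and that the statement fails for Lipschitz vector fields.
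\end{abstract}

\section{Introduction}

The Lyapunov form of the small gain theorem \cite{JMW} requires an inequality between gains to hold at every amplitude. Stein Shiromoto, Andrieu and Prieur \cite{SAP} require it only at small and at large amplitudes, which leaves a compact gap in the state space. A density inequality in the gap gives convergence from almost every initial condition, and this approach is developed in \cite{FSD}. Convergence from \emph{every} initial condition is obtained in \cite{SAP} for autonomous planar systems whose vector field and divergence do not vanish in the gap. That proof uses the Poincar\'e--Bendixson theorem.

The gain conditions do not depend on the dimension, and they remain valid for time-varying systems. It is therefore natural to ask whether the planar criterion has a counterpart for subsystems of any dimension with periodic coefficients.

For autonomous systems, the higher-dimensional substitute for negative divergence is contraction of two-dimensional areas. Smith \cite{Smith} and Li and Muldowney \cite{LM95,LM96} showed that, on a simply connected absorbing region, it forces convergence to equilibria. Later developments include \cite{WKM,AMIT,MP,Ani}. The method is to close a recurrent orbit by a small perturbation and then to observe that area contraction forbids closed orbits. It does not apply to periodic systems, where area contraction is compatible with subharmonics of all orders and with chaos.

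For period maps of the plane, periodic points on basin boundaries have been found by means of prime ends, under assumptions on a rotation number \cite{AY,OR}. There are also planar homeomorphisms with ultimately bounded orbits whose only periodic point is a local, but not global, attractor \cite{HOR}. Crovisier and Pujals \cite{CP} obtain periodic points for area-contracting maps of the disc under the additional assumption that stable manifolds separate the disc. All these arguments rely on the topology of the plane.

Here the question is answered in every dimension, for vector fields with H\"older continuous Jacobian. If areas are contracted in the gap, or expanded in the gap, then periodic solutions are the only obstruction to global asymptotic stability. No hyperbolicity or cone condition is assumed, and no area condition is imposed outside the gap. In dimension three or more the result appears to be new even when areas are contracted everywhere. The idea of ordering orbits by stable manifolds is taken from \cite{CP}. The new point is that the separation needed for this can be proved: the immediate basin never reaches both sides of a typical stable manifold.

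Section \ref{sec:background} sets up the problem, and Section \ref{sec:results} gives the assumptions and results. Section \ref{sec:examples} contains a class of systems to which they apply and three counterexamples to stronger statements. The proofs are in Section \ref{sec:proofs}, and open questions are in Section \ref{sec:conclusion}.

{\small\textbf{Notation.} The Euclidean norm is $|\cdot|$ and closure is $\cl$. A \emph{continuum} is a nonempty compact connected set. For a square matrix $A$, $\wedge^2A$ is its second exterior power, whose norm is the product of the two largest singular values of $A$. The second additive compound is $A^{[2]}=\frac{d}{dt}\wedge^2e^{tA}|_{t=0}$, see \cite{Mul}. A map is $\mathcal C^{1+\alpha}$ if its derivative is locally $\alpha$-H\"older, with $0<\alpha\leq1$. The upper Dini derivative of $U$ in the direction $h$ is $D_h^+U$.}

\section{Background and problem statement}\label{sec:background}

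{\bfseries System under consideration.} Let $x\in\R^n$, $z\in\R^m$ and $d=n+m\geq2$. The interconnection
\begin{equation}\label{eq:system}
\dot x=f(t,x,z),\qquad \dot z=g(t,x,z)
\end{equation}
is written $\dot y=h(t,y)$. Throughout, $h$ is $1$-periodic in $t$ and $h(t,0)=0$. Both $h$ and $J=D_yh$ are continuous, and $J$ is locally $\alpha$-H\"older in $y$, uniformly in $t$.

The \emph{period map} $P$ sends the value of a solution at time $0$ to its value at time $1$. A \emph{subharmonic} is a nonzero solution having a positive integer period. The least such integer $\nu$ is its \emph{order}, and $\nu=1$ is allowed. Its \emph{multipliers} are the eigenvalues of $DP^\nu$ at its initial point. Multipliers of a periodic orbit of any map are defined in the same way.

Let $V$ and $W$ be ISS-Lyapunov functions of the subsystems, with gains $\gamma$ and $\delta$. On a range where $\gamma\circ\delta(s)<s$, the construction of \cite{JMW,SAP} gives a function $U=\max\{\sigma\circ V,W\}$, with $\delta<\sigma<\gamma^{-1}$, that decreases along solutions. The computation is pointwise, so it applies to \eqref{eq:system} when the ISS inequalities hold for every $t$. A local and a non-local gain condition thus give two functions $U_\ell$ and $U_g$. The gains enter this paper only through them.

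{\bfseries Problem statement.} Find a Bendixson-type condition, imposed only where neither $U_\ell$ nor $U_g$ is known to decrease, under which the absence of subharmonics implies global asymptotic stability.

\section{Assumptions and main results}\label{sec:results}

\begin{assumption}\label{hyp:gain}
There are continuous, proper, positive definite functions $U_\ell$ and $U_g$, locally Lipschitz away from the origin, constants $c_\ell,c_g>0$, and a continuous positive definite function $E$ such that, for every $t$,
\begin{align*}
0<U_\ell(y)\leq c_\ell&\ \Rightarrow\ D_h^+U_\ell(t,y)\leq-E(y),\\
U_g(y)\geq c_g&\ \Rightarrow\ D_h^+U_g(t,y)\leq-E(y).
\end{align*}
\end{assumption}

Thus the origin is locally asymptotically stable. Any solution that does not converge to it ends up in the compact \emph{gap}
\[
\bR=\{y:\ U_\ell(y)\geq c_\ell,\ U_g(y)\leq c_g\}.
\]

\begin{assumption}\label{hyp:area}
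There is a symmetric positive definite matrix $S(t,y)$ of size $\binom d2$, defined for $y$ near $\bR$, of class $\mathcal C^1$ and $1$-periodic in $t$, such that
\[
\Psi=\partial_tS+(D_yS)h+SJ^{[2]}+(J^{[2]})^\top S
\]
is negative definite on $\R\times\bR$ (the \emph{contracting case}), or positive definite on $\R\times\bR$ (the \emph{expanding case}).
\end{assumption}

This is a condition of the type used in \cite{LM96}, restricted to the gap. For $S=I$, the contracting case says that the two largest eigenvalues of $J+J^\top$ have negative sum. For $d=2$ and $S=\rho^2$ one has $\Psi=2\rho\,(\partial_t\rho+\diverg(\rho h))$. In the plane, the assumption therefore covers both the divergence condition and the density condition of \cite{SAP}.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{hyp:gain} and \ref{hyp:area}, the origin is globally asymptotically stable for \eqref{eq:system} if and only if $\bR$ contains no subharmonic.

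More precisely, if the origin is not globally asymptotically stable, then $\bR$ contains a subharmonic with a simple real multiplier $\lambda$ such that:
\begin{enumerate}
\item in the contracting case, $\lambda\geq1$, the other multipliers have modulus less than $1$, and the initial point lies on the boundary of the basin of the origin for $P$;
\item in the expanding case, $0<\lambda\leq1$ and the other multipliers have modulus greater than $1$.
\end{enumerate}
\end{theorem}

In particular, quasi-periodic or chaotic motions in the gap are always accompanied by a periodic one. For autonomous systems the criterion reduces to a check on equilibria.

\begin{corollary}[Autonomous systems]\label{cor:autonomous}
Let $h$ be independent of $t$. Under Assumptions \ref{hyp:gain} and \ref{hyp:area}, the origin is globally asymptotically stable if and only if $h\neq0$ on $\bR$.
\end{corollary}

For $d=2$ and $S=1$, this is the planar theorem of \cite{SAP} for $\mathcal C^{1+\alpha}$ vector fields. The next corollary says that global stability is lost only through a subharmonic with multiplier $1$.

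\begin{corollary}[Loss of global stability]\label{cor:fold}
Let $h$ satisfy Assumptions \ref{hyp:gain} and \ref{hyp:area}, and suppose that the origin is not globally asymptotically stable. Suppose that $h_j\to h$ and $D_yh_j\to D_yh$ locally uniformly, where each $h_j$ is $1$-periodic and makes the origin globally asymptotically stable. Then $\bR$ contains a subharmonic of \eqref{eq:system} that has $1$ as a simple multiplier and no other multiplier on the unit circle.
\end{corollary}

These results follow from a statement about maps, which also applies directly to invertible discrete-time systems.

\begin{proposition}\label{prop:maps}
Let $d\geq2$, and let $P:\R^d\to\R^d$ be continuous and injective. Suppose that the origin is an asymptotically stable fixed point with basin $\bB\neq\R^d$, and that:
\begin{enumerate}
\item[(H1)] there is a compact set $\bG$, with $P(\bG)\subset\bG$, into which every compact set is mapped by some iterate of $P$;
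\item[(H2)] the set $\bK=\bG\setminus\bB$ has a compact neighbourhood $\bN$ near which $P$ is $\mathcal C^{1+\alpha}$ with invertible derivative, and there are $C>0$ and $\kappa\in(0,1)$ such that $\|\wedge^2DP^k(y)\|\leq C\kappa^k$ whenever $y,\dots,P^{k-1}(y)\in\bN$.
\end{enumerate}
Let the \emph{immediate basin} $\bB_0$ be the path component of the origin in $\bB\cap\bG$, and let $\Gamma=\cl(\bB_0)\setminus\bB$. Then $\Gamma$ is a nonempty compact subset of $\partial\bB$ with $P(\Gamma)\subset\Gamma$, and every ergodic invariant probability measure on $\Gamma$ is carried by a periodic orbit. Every periodic orbit in $\Gamma$ has a simple real multiplier $\lambda\geq1$, and its other multipliers have modulus less than $1$.
\end{proposition}

By the Krylov--Bogolyubov theorem, $\Gamma$ then contains a periodic orbit. Nothing is asserted about the rest of $\partial\bB$, which may be chaotic.

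\section{Illustration}\label{sec:examples}

In all four examples $U_\ell=U_g=|y|^2$. Rotation of the plane by a right angle is denoted by $\mathsf J$.

\subsection{A slow subsystem coupled to a fast one}

Let $x\in\R$, $z\in\R^m$ and $\beta\geq1$, and consider
\[
\dot x=-x+F_1(t,z),\qquad \dot z=-\beta z+F_2(t,x).
\]
Suppose that $F_1$ and $F_2$ are smooth, bounded, $1$-periodic in $t$ and $L$-Lipschitz in the state, and that they vanish at the origin together with their derivatives. Then Assumption \ref{hyp:gain} holds. The global small gain test based on $L$ requires $L^2<\beta$.

The eigenvalues of $\frac12(J+J^\top)$ are $-\beta$, with multiplicity $m-1$, and the two roots of $(\xi+1)(\xi+\beta)=\frac14|D_zF_1^\top+D_xF_2|^2$. The smaller root is at most $-\beta$. The larger is less than $\beta$ when
\[
L^2<2\beta(\beta+1).
\]
In this wider range, Assumption \ref{hyp:area} holds with $S=I$. Global asymptotic stability is then equivalent to the absence of subharmonics, for every $m$.

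\subsection{The order cannot be bounded}

Fix $\nu\geq1$ and let $O_t=\exp(2\pi t\mathsf J/\nu)$. Choose a smooth $O_1$-invariant function $H$ on $\R^2$, supported in $\frac12<|y|<2$, with $\mathsf J\nabla H(y_0)=y_0$ for some $y_0\neq0$. The field $h_0=-y+\mathsf J\nabla H$ has a nonzero equilibrium. Its divergence is $-2$, so it has no closed orbit. The field
\[
h(t,y)=O_th_0(O_t^{-1}y)+\tfrac{2\pi}{\nu}\mathsf Jy
\]
is $1$-periodic and satisfies both assumptions. Its solutions are $O_t\xi(t)$, where $\dot\xi=h_0(\xi)$. Hence it has subharmonics, and all of them have order $\nu$.

\subsection{Areas cannot be replaced by volumes}

Let $x\in\R^2$ and $z\in\R^m$, $m\geq1$, and consider
\[
\dot x=-(|x|^2-1)^2x+(1+\cos2\pi t)\mathsf Jx,\qquad \dot z=-\Lambda z.
\]
The function $|y|^2$ decreases strictly, except at the origin and on the invariant circle $\{|x|=1,\ z=0\}$. Assumption \ref{hyp:gain} holds with $c_\ell=\frac12$ and $c_g=2$, and $\diverg h<0$ on $\bR$ for large $\Lambda$. The period map turns the circle by one radian. So there is no subharmonic, although the origin is not globally attractive.

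\subsection{Lipschitz continuity is not enough}\label{sec:lipschitz}

This example is a planar $1$-periodic field, continuous and Lipschitz in $y$, that satisfies Assumption \ref{hyp:gain} and has $\diverg h\leq-1$ almost everywhere in $\bR$. It has no subharmonic, and the origin is not globally attractive. Trapping orbits on a Denjoy set is an idea from \cite{Sch}, see also \cite{HOR}. The additional requirement here is the sign of the divergence.

Blow up one orbit of an irrational rotation of $\R/\Z$ into intervals $I_k$, $k\in\Z$, with lengths proportional to $2^{-|k|}$ and total length $1$. Let $F$ be the resulting Denjoy homeomorphism, affine from $I_k$ to $I_{k+1}$, and let $\bM$ be its invariant Cantor set. Lift both to $\R$. Since $\bM$ has measure zero, all difference quotients of $F$ lie in $[\frac12,2]$.

Up to a null set, an interval of length $l\leq1$ consists of some whole intervals $I_k$ and at most two pieces of others. The whole intervals have total length at most four times that of the longest among them. So the interval contains a subinterval of length at least $l/6$ that misses $\bM$.

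Let $\tau:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. Put
\[
F_t=(1-\tau(t))\,\mathrm{id}+\tau(t)F,\qquad w(t,\cdot)=(\partial_tF_t)\circ F_t^{-1},
\]
and let $e_t$ be the distance to $F_t(\bM)$. Both $w$ and $e_t$ extend periodically in $t$ and are uniformly Lipschitz in the space variable. Every interval of length $l\leq1$ contains one of length at least $l/24$ that misses $F_t(\bM)$. Therefore
\begin{equation}\label{eq:porous}
\int_{-1}^1e_t(\theta+s\xi)\,d\xi\geq\frac{|s|}{576}\qquad\text{for }|s|\leq\tfrac12.
\end{equation}
Use the coordinates $y=\sqrt{1+s}\,(\cos2\pi\theta,\sin2\pi\theta)$, in which the area element is $\pi\,d\theta\,ds$. For $|s|\leq\frac12$, set
\begin{align*}
\dot\theta&=w(t,\theta)+600\Lambda\int_{-1}^1\xi\,e_t(\theta+s\xi)\,d\xi,\\
\dot s&=-\Lambda s-600\Lambda\int_{-1}^1e_t(\theta+s\xi)\,d\xi.
\end{align*}
The contributions of the two integrals to the divergence cancel. So the divergence is $\partial_\theta w-\Lambda$, which is at most $-1$ for large $\Lambda$. By \eqref{eq:porous}, $\dot s<0$ unless $s=0$ and $\theta\in F_t(\bM)$.

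Join this field to $-y$ by a radial cut-off in $\frac14\leq|s|\leq\frac12$, and take $c_\ell=\frac34$, $c_g=\frac54$. Then $|y|$ never increases. The nonzero solutions along which it is constant are those with $s\equiv0$ and $\theta(0)\in\bM$. They satisfy $\theta(k)=F^k(\theta(0))$, so none is a subharmonic.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:maps}}

Fix a closed Euclidean ball $\bD\supset\bG$. The basin $\bB$ is open, and $P^k\to0$ uniformly on its compact subsets. Two claims are needed, and both are proved in Section \ref{sec:claims}. The first says that $P^k(\bD)$ is thin near $\bK$.

\begin{claim}\label{claim:thin}
There are $C_1>0$, $\kappa_1\in(0,1)$ and a compact neighbourhood $\bN'\subset\bN$ of $\bK$, with $0\notin\bN'$, such that for all large $k$ the set $P^k(\bD)\cap\bN'$ is covered by finitely many sets whose squared diameters add up to at most $C_1\kappa_1^k$.
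\end{claim}

The second shortens a continuum $\sigma$ while keeping its two ends on another continuum $\beta$. Points of $\R\times\R^{d-1}$ are written $(u,v)$.

\begin{claim}\label{claim:trim}
Let $\bar u,\bar v>0$. Let $X\subset\R\times\R^{d-1}$ be homeomorphic to a closed ball and disjoint from $\{|u|=\bar u,\ |v|=\bar v\}$. Let $\beta\subset X$ and $\sigma\subset X\cap\{|v|<\bar v\}$ be continua, and let $q^-,q^+\in\beta\cap\sigma$ satisfy $u(q^-)<\bar u$ and $u(q^+)>-\bar u$. Then some continuum in $X\cap\{|u|\leq\bar u,\ |v|\leq\bar v\}$ contains points $p^-,p^+\in\beta$ such that, for each sign, either $p^\pm=q^\pm$ or $u(p^\pm)=\pm\bar u$.
\end{claim}

The proof has five parts. The first places shrinking boxes along a typical orbit in $\Gamma$, and the second splits each box into two sides. The third, which is the main step, shows that $\bB_0$ approaches the orbit from one side only. The fourth deduces periodicity, and the fifth locates the multipliers.

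\medskip
\textsc{1st part} (boxes). Let $y_*$ be a point of $\R^d\setminus\bB$ nearest to the origin. For large $k$, $P^k$ maps the segment $[0,y_*]$ into $\bG$, and hence maps $[0,y_*)$ into $\bB_0$. So $P^k(y_*)\in\Gamma$. Clearly $\Gamma$ is a compact subset of $\bK\cap\partial\bB$. It satisfies $P(\Gamma)\subset\Gamma$ because $P(\bB_0)\subset\bB_0$ and $P^{-1}(\bB)=\bB$.

Let $\mu$ be an ergodic invariant probability measure on $\Gamma$, with Lyapunov exponents $\chi_1\geq\dots\geq\chi_d$. By (H2), $\chi_1+\chi_2<0$, so $\chi_2<0$. The map $P$ is a homeomorphism of the support of $\mu$, and the Oseledets--Pesin reduction theorem \cite[Theorem S.2.10]{KM} gives the following. For each $\varepsilon>0$ there is a measurable family of invertible matrices $L(y)$ such that, on an invariant subset of $\Gamma$ of full measure:
\begin{itemize}
\item $\frac1k\log\|L(P^k(y))^{\pm1}\|\to0$ as $k\to\infty$;
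\item $L(P(y))DP(y)L(y)^{-1}$ is block diagonal, with one block for each distinct exponent $\chi$. The size of this block is the multiplicity of $\chi$, and its singular values lie in $[e^{\chi-\varepsilon},e^{\chi+\varepsilon}]$.
\end{itemize}
Points of this subset are called \emph{regular}.

Assume that $\chi_1\geq0$; the other case is excluded at the end of this part. The block of $\chi_1$ then has size one. Choose $b\in(0,1)$ and $\varepsilon$ such that
\[
b^6\geq e^{\chi_2},\qquad b^8>\kappa_1,\qquad e^\varepsilon=b^{-\alpha}.
\]
Give the target space $\R\times\R^{d-1}$ of $L$ the norm $\|(u,v)\|=\max\{|u|,|v|\}$.

Fix a regular point $y$ and put $y_k=P^k(y)$. Let $L_k$ be $L(y_k)$ with the sign of its first row chosen so that, for $k\geq0$,
\[
L_{k+1}DP(y_k)L_k^{-1}=\mathrm{diag}(a_k,A_k),\qquad a_k\geq b,\qquad \|A_k\|\leq b^5.
\]
All these signs can still be reversed simultaneously. There is $\Lambda\geq1$ such that
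\begin{equation}\label{eq:tempered}
\|L_k^{\pm1}\|\leq\Lambda e^{\varepsilon k}\qquad\text{for all }k\geq0.
\end{equation}
For $r>0$ put $r_k=rb^{3k}$, and define coordinates and boxes by
\[
(u_k(p),v_k(p))=L_k(p-y_k),\qquad Q_k=\{|u_k|\leq r_k,\ |v_k|\leq r_k\}.
\]
The convex set $Q_k$ lies within distance $\Lambda rb^{2k}$ of $y_k$, so $Q_k\subset\bN'$ for all $k$ if $r$ is small. Let $H$ be a H\"older constant of $DP$ on $\bN$. For $p\in Q_k$,
\begin{align*}
\|L_{k+1}(DP(p)-DP(y_k))L_k^{-1}\|&\leq H\Lambda^2e^{\varepsilon(2k+1)}(\Lambda e^{\varepsilon k}r_k)^\alpha\\
&\leq H\Lambda^3e^\varepsilon r^\alpha.
\end{align*}
Fix $r$ so small that, in addition, this bound is at most $\eta=b^4(1-b)$. The choice of $r$ depends on $y$ only through $\Lambda$.

For $p,p'\in Q_k$, write $(\Delta u,\Delta v)=L_k(p'-p)$ and $(\Delta u',\Delta v')=L_{k+1}(P(p')-P(p))$. The latter differs from $(a_k\Delta u,A_k\Delta v)$ by at most $\eta\|(\Delta u,\Delta v)\|$. Since $b^5+\eta=b^4$, $b-\eta\geq b^2$ and $b^2-\eta>b^3$, the following hold for either sign.
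\begin{enumerate}
\item[(a)] $|\Delta v'|\leq b^4\|(\Delta u,\Delta v)\|$. In particular, $|v_{k+1}|\leq br_{k+1}$ on $P(Q_k)$.
\item[(b)] If $\pm\Delta u\geq|\Delta v|$, then $\pm\Delta u'\geq b^2|\Delta u|\geq|\Delta v'|$.
\item[(c)] If $p\in Q_k$ and $\pm u_k(p)\geq br_k$, then $\pm u_{k+1}(P(p))>r_{k+1}$.
\end{enumerate}

If $\chi_1<0$, repeat the construction with $\chi_1$ in place of $\chi_2$ and with all $d$ coordinates in $v$. Then (a) gives $P(Q_k)\subset Q_{k+1}\subset\bN'$, so the neighbourhood $Q_0$ of $y$ misses $\bB$. This contradicts $y\in\partial\bB$. Hence $\chi_1\geq0$.

\medskip
\textsc{2nd part} (two sides). This is the usual construction of a local stable manifold. Follow a point of $Q_k$ through $Q_{k+1},Q_{k+2},\dots$ If it first leaves these boxes at time $j$, then by (a) it does so with $u_j>r_j$ or with $u_j<-r_j$. Let $Q_k^+$ and $Q_k^-$ be the corresponding subsets of $Q_k$, and let $Q_k^0$ be the set of points that never leave. Then $Q_k^0\cap\bB=\emptyset$, and (c) gives
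\begin{equation}\label{eq:sides}
Q_k\cap\{\pm u_k\geq br_k\}\subset Q_k^\pm.
\end{equation}
The set $Q_k^+$ is open in $Q_k$. Indeed, by \eqref{eq:sides}, an orbit starting in $Q_k^+$ satisfies $u_i>-br_i$ at every time $i$ before its exit time $j$. Nearby orbits therefore cannot leave on the negative side before time $j$, and they satisfy $u_j>r_j$. Likewise $Q_k^-$ is open in $Q_k$.

Let $p\in Q_k^0$ and $p'\in Q_k\setminus\{p\}$ satisfy $\pm\Delta u\geq|\Delta v|$. By (b), this inequality persists up to and including the exit time of $p'$, and $|\Delta u|$ is multiplied by at least $b^2$ at each step. The boxes shrink by the factor $b^3$, so $p'$ does leave, and $p'\in Q_k^\pm$.

By \eqref{eq:sides} and connectedness, each segment $\{v_k=\text{const}\}$ of $Q_k$ meets $Q_k^0$. Together with the previous paragraph, this gives a $1$-Lipschitz function $w_k$ on $\{|v|\leq r_k\}$, with $w_k(0)=0$, such that
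\begin{equation}\label{eq:graph}
Q_k^0=\{u_k=w_k(v_k)\},\qquad Q_k^\pm=Q_k\cap\{\pm(u_k-w_k(v_k))>0\}.
\end{equation}

\medskip
\textsc{3rd part} (one-sidedness). The aim is to prove the following.
\begin{enumerate}
\item[$(*)$] There is an open ball $O\subset Q_0$ centred at $y$ such that $\bB_0$ meets at most one of $O\cap Q_0^+$ and $O\cap Q_0^-$.
\end{enumerate}

Both components of the map $(|u_k|,|v_k|):\R^d\to\R^2$ are $\Lambda b^{-k}$-Lipschitz. By Claim \ref{claim:thin}, for large $k$ the image of $P^k(\bD)\cap Q_k$ under this map has area at most $\Lambda^2C_1(\kappa_1/b^2)^k$. The square $(br_k,r_k)^2$ has area $(1-b)^2r^2b^{6k}$, and $\kappa_1<b^8$. So there is $k_1$ such that, for each $k>k_1$, some $\bar u_k,\bar v_k\in(br_k,r_k)$ satisfy
\begin{equation}\label{eq:rim}
P^k(\bD)\cap\{|u_k|=\bar u_k,\ |v_k|=\bar v_k\}=\emptyset.
\end{equation}

Choose $O$ so that $P^k(O)\subset Q_k$ for $0\leq k\leq k_1$. Suppose that $(*)$ fails. Take a point of $\bB_0$ in each of $O\cap Q_0^\pm$, and join the two points by a path $\beta\subset\bB_0\subset\bD$. It will be shown by induction that, for every $k\geq k_1$:
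\begin{enumerate}
\item[$(I_k)$] some continuum $\sigma_k\subset P^k(\bD)\cap Q_k$ contains a point $p_k^+\in P^k(\beta)\cap Q_k^+$ and a point $p_k^-\in P^k(\beta)\cap Q_k^-$.
\end{enumerate}
The straight segment between the endpoints of $\beta$ lies in $\bD\cap O$. Its image under $P^{k_1}$ gives $(I_{k_1})$.

Assume $(I_k)$, and put $q^\pm=P(p_k^\pm)$. By (a), $|v_{k+1}|<\bar v_{k+1}$ on $P(\sigma_k)$. The point $q^+$ either belongs to $Q_{k+1}^+$ or satisfies $u_{k+1}>r_{k+1}$. In both cases $u_{k+1}(q^+)>-\bar u_{k+1}$, by \eqref{eq:sides}. Similarly $u_{k+1}(q^-)<\bar u_{k+1}$. Since $P$ is continuous and injective, $X=P^{k+1}(\bD)$ is homeomorphic to a closed ball.

By \eqref{eq:rim}, Claim \ref{claim:trim} applies to $X$, $P^{k+1}(\beta)$ and $P(\sigma_k)$ in the coordinates $(u_{k+1},v_{k+1})$. It gives a continuum $\sigma_{k+1}\subset X\cap Q_{k+1}$ containing points $p_{k+1}^\pm\in P^{k+1}(\beta)$. If $p_{k+1}^\pm=q^\pm$, then $q^\pm$ is still in $Q_{k+1}$, and so it lies in $Q_{k+1}^\pm$. Otherwise $u_{k+1}(p_{k+1}^\pm)=\pm\bar u_{k+1}$, and $p_{k+1}^\pm\in Q_{k+1}^\pm$ by \eqref{eq:sides}. This proves $(I_{k+1})$.

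Thus $P^k(\beta)$ meets $\bN'$ for all $k\geq k_1$. But $\beta$ is a compact subset of $\bB$, so $P^k(\beta)$ shrinks to the origin. This contradiction proves $(*)$.

\medskip
\textsc{4th part} (periodicity). Call $p$ and $p'$ \emph{asymptotic} if $|P^k(p)-P^k(p')|\to0$. This is an equivalence relation whose classes are Borel sets. The dependence of the boxes on the regular point is now shown in the notation. All points of $Q_0^0(y)$ are asymptotic to $y$.

Fix $\Lambda$ such that the set $\mathbf Z$ of regular points satisfying \eqref{eq:tempered} has positive measure, and use the same $r$ for all of them. The two sets in $(*)$ are open, so one of them misses $\cl(\bB_0)$. After reversing the signs of the $u_k$ if necessary, each $y\in\mathbf Z$ therefore has a radius $s(y)>0$ such that $\Gamma\cap Q_0^-(y)$ has no point within distance $s(y)$ of $y$.

By separability, $\mathbf Z$ is a countable union of sets, not required to be measurable, in each of which any two points $y,y'$ satisfy
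\[
|y-y'|<\min\Big\{s(y),s(y'),\frac r{2\Lambda^3}\Big\},\qquad \|L_0(y')L_0(y)^{-1}-I\|\leq\tfrac12.
\]
Suppose that two such points are not asymptotic. Then $Q_0^0(y)$ and $Q_0^0(y')$ are disjoint. Since $y,y'\in\Gamma$, it follows that $y'\in Q_0^+(y)$ and $y\in Q_0^+(y')$.

In the coordinates at $y$, let $\zeta$ be the part of the graph $Q_0^0(y)$ over the segment from $0$ to $v_0(y')$. This arc lies within distance $2\Lambda^2|y-y'|$ of $y'$, so $\zeta\subset Q_0(y')$. One endpoint is $y$. By \eqref{eq:graph}, the other is $p=y'-t\,L_0(y)^{-1}(1,0)$ for some $t>0$. In the coordinates at $y'$, this point satisfies $-u_0\geq t/2\geq|v_0|$, so $p\in Q_0^-(y')$ by the second part. Hence $\zeta$ joins $Q_0^+(y')$ to $Q_0^-(y')$ and must meet $Q_0^0(y')$. This is a contradiction.

So $\mathbf Z$ is covered by countably many asymptotic classes, and one of them, $\mathbf W$, has positive measure. For some $j\geq1$, the set $\mathbf W\cap P^{-j}(\mathbf W)$ has positive measure. Almost every point $p$ of this set is recurrent, and $|P^{k+j}(p)-P^k(p)|\to0$. Passing to a subsequence along which $P^k(p)\to p$ gives $P^j(p)=p$. By ergodicity, $\mu$ is carried by one periodic orbit.

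\medskip
\textsc{5th part} (multipliers). Let $y\in\Gamma$ have least period $\nu$, and apply the above to the invariant measure on its orbit. Then $y$ is regular, and $L(y)DP^\nu(y)L(y)^{-1}=\mathrm{diag}(\lambda,A)$ with $|\lambda|=e^{\nu\chi_1}\geq1$ and $\|A\|<1$.

Suppose that $\lambda<0$. Then $u_\nu=-u_0$ and $v_\nu=v_0$. Since $Q_{k+\nu}\subset Q_k$ for all $k$, one has $Q_\nu^0\subset Q_0^0$, and \eqref{eq:graph} gives $Q_\nu^\pm\subset Q_0^\mp$. So, near $y$, the map $P^\nu$ exchanges $Q_0^+$ and $Q_0^-$. The set $\bB_0$ accumulates at $y$, misses $Q_0^0$, and is mapped into itself by $P^\nu$. It therefore accumulates at $y$ from both sides, contrary to $(*)$. Hence $\lambda\geq1$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}

A subharmonic clearly prevents global attractivity, and by Assumption \ref{hyp:gain} every subharmonic lies in $\bR$. Suppose now that the origin is not globally asymptotically stable. Solutions are forward complete, so $P$ is defined on $\R^d$. It is injective and $\mathcal C^{1+\alpha}$, with invertible derivative. The origin is asymptotically stable for $P$, and its basin $\bB$ is not $\R^d$.

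Let $\bR'$ be a compact neighbourhood of $\bR$ on which $S$ and $\Psi$ remain definite. If $\Phi$ solves the variational equation $\dot\Phi=J\Phi$, then the columns $\xi$ of $\wedge^2\Phi$ solve $\dot\xi=J^{[2]}\xi$, and
\[
\tfrac d{dt}(\xi^\top S\xi)=\xi^\top\Psi\xi.
\]
While the solution stays in $\bR'$, $|\xi|$ therefore decays exponentially, with uniform constants. The decay is in forward time in the contracting case, and in backward time in the expanding case.

\textsc{Contracting case.} The set $\bG=\{U_g\leq c_g\}$ satisfies (H1). Solutions starting at time $0$ in $\bK=\bG\setminus\bB$ stay in $\bR$. Those starting in a small compact neighbourhood $\bN$ of $\bK$ therefore stay in $\bR'$ for $0\leq t\leq1$. This gives (H2), and Proposition \ref{prop:maps} yields the required subharmonic.

\textsc{Expanding case.} Multiply $h$ by a smooth positive function of $y$, equal to $1$ near $\bG\cup\bR'$, so that the product is bounded. This preserves both assumptions and all solutions in $\bG$. The period map $P$ is now a diffeomorphism of $\R^d$. Let $\iota(y)=y/|y|^2$, and define a homeomorphism of $\R^d$ by
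\[
\widetilde P=\iota\circ P^{-1}\circ\iota,\qquad \widetilde P(0)=0.
\]
In backward time, $U_g$ increases to infinity along every solution that starts in $\{U_g>c_g\}$. So the origin is asymptotically stable for $\widetilde P$. Its basin $\widetilde\bB$ is not $\R^d$, because $\bigcap_kP^k(\bK)$ is a nonempty compact invariant set that does not contain the origin.

The set $\{U_\ell<c_\ell\}$ is forward invariant and is attracted uniformly to the origin. Hence the compact set $\widetilde\bG=\iota(\{U_\ell\geq c_\ell\})\cup\{0\}$ satisfies (H1) for $\widetilde P$. Backward solutions from $\iota(\widetilde\bG\setminus\widetilde\bB)$ stay in $\bR$, and $\iota$ is a smooth diffeomorphism near $\bR$. So (H2) follows as before.

Proposition \ref{prop:maps} gives a periodic orbit of $\widetilde P$ in $\partial\widetilde\bB$. Its image under $\iota$ is a periodic orbit of $P$ with the reciprocal multipliers.\hfill$\blacksquare$

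\subsection{Proofs of Corollaries \ref{cor:autonomous} and \ref{cor:fold}}

Let $h$ be autonomous. An equilibrium in $\bR$ prevents global attractivity. Conversely, suppose that the origin is not globally asymptotically stable, and take the subharmonic constructed above. If it is not constant, it is a closed orbit and has $1$ as a multiplier, so $\lambda=1$. The other multipliers lie all inside or all outside the unit circle. By the Andronov--Witt theorem \cite[Chapter IX, Theorem 11.1]{Har}, the closed orbit then attracts a neighbourhood, in forward or in backward time respectively. This is impossible, because its initial point lies in $\partial\bB$, respectively in $\iota(\partial\widetilde\bB)$. So the subharmonic is an equilibrium, which proves Corollary \ref{cor:autonomous}.

For Corollary \ref{cor:fold}, let the subharmonic of Theorem \ref{thm:main} have order $\nu$ and initial point $y$. If $\lambda\neq1$, then $DP^\nu(y)-I$ is invertible. The time-$\nu$ maps of $h_j$ converge to $P^\nu$ in $\mathcal C^1$ near $y$, so for large $j$ they have a nonzero fixed point. This contradicts global asymptotic stability for $h_j$. Hence $\lambda=1$.\hfill$\blacksquare$

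\subsection{Proofs of Claims \ref{claim:thin} and \ref{claim:trim}}\label{sec:claims}

\textsc{Claim \ref{claim:thin}.} The covering argument is that of Douady and Oesterl\'e \cite{DO}. Let $\bN_k=\{y:\ y,\dots,P^{k-1}(y)\in\bN\}$, and fix an integer $T\geq1$ with $C\kappa^T\leq1/144$. For $y\in\bN_T$, let $s_1\geq s_2$ be the two largest singular values of $DP^T(y)$. Then $s_1s_2\leq1/144$, and $s_2$ is bounded away from zero on $\bN_T$. So there is $\varrho_0>0$ such that
\[
|P^T(y')-P^T(y)-DP^T(y)(y'-y)|\leq s_2|y'-y|
\]
for all $y,y'\in\bN_T$ with $|y'-y|\leq\varrho_0$.

Let $A\subset\bN_T$ contain $y$ and have diameter $\varrho\leq\varrho_0$. Then $P^T(A)$ lies in a round cylinder of length $4s_1\varrho$ and radius $2s_2\varrho$. Cut the cylinder into at most $2s_1/s_2$ slices of length at most $4s_2\varrho$. Each slice has diameter at most $6s_2\varrho\leq\varrho/2$, and the squared diameters add up to at most $72s_1s_2\varrho^2\leq\varrho^2/2$.

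Start from a finite cover of $\bN$ by sets of diameter at most $\varrho_0$. Repeat this step, intersecting with $\bN_T$ each time. The result is a finite cover of $P^{jT}(\bN_{jT})$ whose squared diameters add up to at most a constant times $2^{-j}$.

The set $\bG\setminus\operatorname{int}\bN$ is a compact subset of $\bB$. Its forward orbit, together with the origin, is therefore also a compact subset of $\bB$. Choose $\bN'$ disjoint from the latter set, and choose $k_0$ with $P^{k_0}(\bD)\subset\bG$. If $y\in\bD$, $k\geq k_0+T$ and $P^k(y)\in\bN'$, then $P^i(y)\in\bN$ for $k_0\leq i\leq k$. Thus $P^k(y)\in P^{jT}(\bN_{jT})$ with $j=\lfloor(k-k_0)/T\rfloor$. The claim follows with $\kappa_1=2^{-1/T}$.\hfill$\blacksquare$

\medskip
\textsc{Claim \ref{claim:trim}.} Put $Y=X\cap\{|u|\leq\bar u,\ |v|\leq\bar v\}$ and
\[
F^\pm=\{p\in\beta\cap Y:\ p=q^\pm\ \text{or}\ u(p)=\pm\bar u\}.
\]
Suppose that no component of the compact set $Y$ meets both of the closed sets $F^-$ and $F^+$. By the cut wire theorem \cite[Theorem 5.2]{Nad}, $Y$ is then a disjoint union of compact sets $Y^-\supset F^-$ and $Y^+\supset F^+$, either of which may be empty.

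Let $Z=\beta\cup\{|v|=\bar v\}$. The compact set $Y^-\cap Z$ has no point with $u=\bar u$: such a point of $\beta$ would lie in $F^+$, and such a point with $|v|=\bar v$ is not in $X$. Likewise $Y^+\cap Z$ has no point with $u=-\bar u$. Choose $\tau\in(0,\bar u)$ such that $u\leq\bar u-\tau$ on $Y^-\cap Z$ and $u\geq-\bar u+\tau$ on $Y^+\cap Z$. Define a continuous function on $Y$ by
\[
\psi=\max\Big\{0,\,1-\frac{\bar u-u}{\tau}\Big\}\ \text{on }Y^-,\qquad
\psi=\min\Big\{1,\,\frac{u+\bar u}{\tau}\Big\}\ \text{on }Y^+.
\]
It equals $0$ where $u=-\bar u$ and on $Y^-\cap Z$. It equals $1$ where $u=\bar u$ and on $Y^+\cap Z$. In particular, it takes integer values on the boundary of $Y$ in $X$. So $\psi\bmod1$ extends by zero to a continuous map $\varphi:X\to\R/\Z$, and $\varphi$ vanishes on $\beta$.

Since $X$ is homeomorphic to a ball, $\varphi$ has a continuous lift $\widetilde\varphi:X\to\R$. This lift is constant on the connected set $\beta$, so $\widetilde\varphi(q^-)=\widetilde\varphi(q^+)$.

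Next, $\sigma\cap\{|u|\leq\bar u\}\subset Y$. Extend $\psi$ from this set to $\sigma$ by $0$ where $u<-\bar u$ and by $1$ where $u>\bar u$. The result is a continuous lift of $\varphi|_\sigma$. It equals $0$ at $q^-$, because either $u(q^-)<-\bar u$ or $q^-\in Y^-\cap Z$. Similarly it equals $1$ at $q^+$. Two lifts on the connected set $\sigma$ differ by a constant, so $\widetilde\varphi(q^+)-\widetilde\varphi(q^-)=1$. This is a contradiction. Some component of $Y$ therefore meets both $F^-$ and $F^+$, and it is the required continuum.\hfill$\blacksquare$

\section{Conclusion}\label{sec:conclusion}

For time-periodic interconnections with H\"older continuous Jacobian, a sign condition on the growth of areas in the gap reduces global asymptotic stability to the absence of subharmonics, in every dimension. For autonomous systems it reduces it to the absence of equilibria in the gap.

Two questions are not settled here. The first is the case of vector fields that are only $\mathcal C^1$, which lies between Theorem \ref{thm:main} and the example of Section \ref{sec:lipschitz}. The second concerns smooth autonomous systems in dimension three whose divergence has one sign in the gap. It asks whether the absence of equilibria and closed orbits in the gap implies global asymptotic stability.

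\end{document}
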